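\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Var}{Var}

\title{Randomized Iterative Methods with Gaussian Projections:\\
Dimension-Free Uniform Convergence at the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block Gaussian Kaczmarz method and its column and symmetric variants. Their usual convergence estimates fix the initial error before the sketches are drawn. We bound the expected squared norm of the whole error propagation operator, so that the initial error may depend on all the sketches. The bound holds for every matrix and every block size, and it decays at the exact mean-square rate of the method. Its prefactor is the square of a logarithm of the accuracy and does not depend on the dimension. Examples show that this prefactor is optimal up to an absolute constant, and that no such bound holds for discrete row sampling.
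\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, and suppose that the system $Ax=b$ has a solution $x^*$. Building on Gower and Richt\'arik \cite{GR}, Xiang and Zhang \cite{XZ} put sixteen randomized solvers into the form
\begin{equation}\label{eq:scheme}
x^{k}=x^{k-1}+Z(Y^\top AZ)^\dagger Y^\top(b-Ax^{k-1}),
\end{equation}
where $Y\in\R^{m\times l}$ and $Z\in\R^{n\times l}$ are drawn afresh in each step. The error $e^k=x^k-x^*$ is the image of $e^0$ under $k$ independent random projectors. The main result of \cite{XZ}, its Theorem 2, treats $Y=\Omega$ and $Z=GA^\top\Omega$, with $\Omega$ standard Gaussian and $G$ symmetric positive definite (\textsc{spd}). For $A$ of full column rank it says that
\begin{equation}\label{eq:XZ}
\sup_{e^0\neq0}\ \E\,\frac{\|e^k\|_{G^{-1}}^2}{\|e^0\|_{G^{-1}}^2}\leqslant\Big(1-\frac1{m\kappa}\Big)^k ,
\end{equation}
where $\kappa$ is the condition number of $G^{1/2}A^\top AG^{1/2}$.

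Much better rates have been found since \cite{RN,DR}, again with the supremum outside the expectation. Such estimates do not directly control the norm of the map $e^0\mapsto e^k$. That norm is the convergence factor used in multigrid and domain decomposition. It is needed whenever the same projectors serve all right-hand sides, are applied repeatedly, or act as a preconditioner. The standard way to bound it costs a factor $n$, hence a factor $\log n$ in the number of steps for a fixed accuracy. For the randomized Kaczmarz method this loss is real.

We show that Gaussian sketches incur no loss depending on the dimension, even at the best possible rate. Let $1-\mu$ be the best contraction factor for one step. Let $\rho_*\leqslant1-\mu$ be the exact rate, that is, the limit of the $k$th root of the left side of \eqref{eq:XZ}. For $l\leqslant n/2$ our result is
\begin{equation}\label{eq:intro}
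\rho_*^k\ \leqslant\ \E\,\sup_{e^0\neq0}\frac{\|e^k\|_{G^{-1}}^2}{\|e^0\|_{G^{-1}}^2}\ \leqslant\ C(1+\mu k)^2\rho_*^k ,
\end{equation}
with an absolute constant $C$. Since $\mu k\leqslant\log(1/\rho_*^k)$, the two sides differ by at most the square of a logarithm of the accuracy. If six additional steps are allowed, the upper bound holds for every block size and every rank.

Section 2 reduces the Gaussian schemes to a common form. Section 3 reviews earlier estimates and proves the main result, Theorem \ref{thm:main}. Section 4 shows that the factor $(1+\mu k)^2$ is optimal.

\section{Iterative schemes}

Eight of the schemes in \cite{XZ} use a matrix $\Omega$ with $l$ columns and independent $N(0,1)$ entries. They fall into three types, listed in Table \ref{tab} with the labels of \cite{XZ}. The labels in parentheses are the special cases with $G=I$, with $l=1$, or with both.

\begin{table}[!htbp]
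\centering
\caption{\label{tab}The Gaussian schemes and their scaled errors}
\begin{tabular}{llllll}\hline
Schemes & $Y$ & $Z$ & $\Sigma$ & $\widehat e$ & $\|\widehat e\|$\\ \hline
K6 (K2, K4) & $\Omega$ & $GA^\top\Omega$ & $G^{1/2}A^\top AG^{1/2}$ & $G^{-1/2}e$ & $\|e\|_{G^{-1}}$\\
C6 (C2, C4) & $GA\Omega$ & $\Omega$ & $A^\top GA$ & $\Sigma^{1/2}e$ & $\|Ax-b\|_G$\\
S4 (S2) & $\Omega$ & $\Omega$ & $A$ (\textsc{spd}) & $\Sigma^{1/2}e$ & $\|e\|_A$\\ \hline
\end{tabular}
\end{table}

(1) Type-\textsc{k} methods. Put $S=G^{1/2}A^\top\Omega$. As in \cite{GR2}, let $x^*$ be the solution nearest to $x^0$ in the $G^{-1}$-norm. Then $\widehat e^{\,0}\in\Range(G^{1/2}A^\top)=\Range(\Sigma)$.

(2) Type-\textsc{c} and type-\textsc{s} methods. Put $S=\Sigma^{1/2}\Omega$. Here $\widehat e^{\,0}\in\Range(\Sigma)$ for any solution $x^*$.

In every case the columns of $S$ are independent $N(0,\Sigma)$ vectors, and one step of \eqref{eq:scheme} multiplies $\widehat e$ by the orthogonal projector
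$$T=T(S):=I-SS^\dagger .$$
We restrict everything to $\Range(\Sigma)$, whose dimension is $r=\operatorname{rank}(A)$. If $l\geqslant r$, one step solves the system almost surely. So let $1\leqslant l<r$, and put $d:=r-l=\tr T$. Rescaling $\Sigma$ does not change $T$. We may therefore assume that
$$\Sigma=\diag(\lambda_1,\dots,\lambda_r),\qquad \kappa=\lambda_1\geqslant\dots\geqslant\lambda_r=1,\qquad S=\Sigma^{1/2}\Omega,$$
where $\Omega$ is now of size $r\times l$.

Let $T_1,T_2,\dots$ be independent copies of $T$, and let $M_k=T_k\cdots T_1$, so that $\widehat e^{\,k}=M_k\widehat e^{\,0}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and define
$$\varepsilon_k:=\sup_{\|x\|=1}\E\|M_kx\|^2,\qquad \U_k:=\E\sup_{\|x\|=1}\|M_kx\|^2=\E\|M_k\|^2 .$$
Both are nonincreasing in $k$, and $\varepsilon_k\leqslant\U_k\leqslant1$. The estimate \eqref{eq:XZ} concerns $\varepsilon_k$, whereas \eqref{eq:intro} concerns $\U_k$.

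\section{Convergence analysis}

We first collect what follows from second moments. We then split off an isotropic Gaussian part of $S$, and study one projector and short products with the other part held fixed. Finally we multiply the short products together.

\subsection{Convergence results using second moments}

Put $\nu:=\|\E T\|$ and $\mu:=1-\nu=\lambda_{\min}(\E[SS^\dagger])$. The basic estimate of \cite{GR} is $\varepsilon_k\leqslant(1-\mu)^k$, with equality for $k=1$. From
\begin{equation}\label{eq:crude}
SS^\dagger\succeq\kappa^{-1}\Sigma^{1/2}\,\Omega\Omega^\dagger\,\Sigma^{1/2}
\end{equation}
one gets $\mu\geqslant l/(r\kappa)$, which already contains \eqref{eq:XZ}. Rebrova and Needell \cite[Theorem 2.3]{RN} and Derezi\'nski and Rebrova \cite[Theorem 3.1]{DR} proved, respectively,
\begin{equation}\label{eq:known}
\mu\geqslant\frac{l\lambda_r}{80(\sqrt{l\lambda_1}+\sqrt{\tr\Sigma})^2},\qquad
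\mu\geqslant\Big(1-\frac{4l+8\log(3r)}r\Big)\frac{l\lambda_r}{\mathrm{Err}_{l-1}},
\end{equation}
where $\mathrm{Err}_{l-1}$ is the value of $\E\tr(\Sigma T)$ for block size $l-1$.

The exact rate comes from the second-moment operator, used for the Kaczmarz method by Agaskar, Wang and Lu \cite{AWL}. On symmetric matrices define
$$\Phi(X):=\E[TXT],\qquad\text{so that}\qquad \E[M_k^\top XM_k]=\Phi^k(X).$$
For the trace inner product, $X\mapsto TXT$ is an orthogonal projector. Hence $\Phi$ is self-adjoint and positive semidefinite. Let $\rho_*$ be its largest eigenvalue, and $X$ a corresponding eigenvector with $\|X\|=1$. Applying $\Phi^k$ to $-I\preceq X\preceq I$ gives $\rho_*^k\leqslant\|\Phi^k(I)\|=\varepsilon_k$. Also $\langle I,\Phi^k(I)\rangle\leqslant\rho_*^{k-1}\langle I,\Phi(I)\rangle$. Therefore
\begin{equation}\label{eq:second}
\rho_*^k\leqslant\varepsilon_k\leqslant\U_k\leqslant\tr\Phi^k(I)\leqslant d\rho_*^{k-1}\qquad(k\geqslant1).
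\end{equation}
So $\rho_*=\lim\varepsilon_k^{1/k}$. The case $k=1$ and the Rayleigh quotient at $I$ give $d/r\leqslant\rho_*\leqslant\nu$.

Our task is to remove the factor $d$ from \eqref{eq:second}. The general inequalities of Huang, Niles-Weed, Tropp and Ward \cite{HNTW} for matrix products also depend on the dimension. The closest dimension-free results known to us are due to Kargin. He studied the growth of the norm of a product of rotationally invariant matrices, uniformly in the dimension \cite{K10}. He also showed that the support of the $k$th free multiplicative convolution power of a law with mean one grows linearly in $k$ \cite{K08}. Our projectors are rotationally invariant only when $\Sigma=I$, and we shall see that a linear prefactor is not enough in general.

\subsection{Estimates for one random projection}

\noindent{\bf Gaussian inequalities.} Let $f$ be a function of a standard Gaussian vector such that $f$ and its weak gradient are in $L^p$, where $p\geqslant2$. We use the Poincar\'e inequality and the moment inequality of Aida and Stroock \cite{AS}:
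\begin{equation}\label{eq:AS}
\Var f\leqslant\E\|\nabla f\|^2,\qquad
\|f\|_{L^p}^2\leqslant\|f\|_{L^2}^2+(p-2)\|\nabla f\|_{L^p}^2 .
\end{equation}
The second one is the integral of $\frac{d}{dp}\|f\|_{L^p}^2\leqslant\|\nabla f\|_{L^p}^2$, which follows from the logarithmic Sobolev inequality \cite{Gross} and H\"older's inequality.

Next let $Q=g^\top Kg$, with $K\succeq0$ and $g$ standard Gaussian. Integration by parts gives $\E Q^{j+1}=\tr K\,\E Q^j+2j\,\E[Q^{j-1}g^\top K^2g]$. Keeping only the top eigenvalue of $K$ gives $\E Q^j\geqslant(2j-1)!!\,\|K\|^j$. Moreover $\log(2j-1)!!\geqslant\frac12\int_0^{2j}\log u\,du\geqslant j\log(2j/3)$. So for integers $j\geqslant1$,
\begin{equation}\label{eq:quad}
\E Q^{j+1}\leqslant(\tr K+2j\|K\|)\,\E Q^j,\qquad \E Q^j\geqslant(2j\|K\|/3)^j .
\end{equation}
If a random matrix $M$ satisfies $\E\|Mx\|^{2q}\leqslant(x^\top Xx)^q$ for all $x$, we may insert an independent Gaussian vector for $x$. By \eqref{eq:quad},
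$$(2q/3)^q\,\E\|M\|^{2q}\leqslant\E\|Mg\|^{2q}\leqslant(\tr X+2q\|X\|)^q ,$$
and Jensen's inequality yields the following.

\begin{lemma}\label{lem:test}
Let $q\geqslant1$ be an integer and $X\succeq0$. If $\E\|Mx\|^{2q}\leqslant(x^\top Xx)^q$ for all $x$, then $\E\|M\|^2\leqslant\frac3{2q}\tr X+3\|X\|$.
\end{lemma}

\noindent{\bf The conditional mean.} Since $\Sigma\succeq I$, we can write
$$S=H+\Gamma,$$
where $\Gamma$ is standard Gaussian and $H$ is an independent matrix with independent $N(0,\Sigma-I)$ columns. The last row of $H$ is zero. In the spirit of smoothed analysis \cite{SST}, we hold $H$ fixed and write $\E'$ for the expectation over $\Gamma$. We claim that $\overline T:=\E'T$ has norm $\overline T_{rr}$.

Multiply $S$ on the right by an orthogonal matrix, and on the left by one that fixes the last coordinate. In this way we may assume that the first $l$ rows of $H$ form $\diag(h_1,\dots,h_l)$ with $h_i\geqslant0$, and that the other rows vanish. The law of $S$ is unchanged if we negate a row $a>l$, or negate both row $i$ and column $i$ for some $i\leqslant l$. Hence $\overline T$ is diagonal. The last $d$ rows are exchangeable, so $\overline T_{aa}=\overline T_{rr}$ for $a>l$.

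Fix $i\leqslant l<a$. Let $O_\theta=\exp(\theta K)$, where $K_{ia}=1$, $K_{ai}=-1$, and the other entries of $K$ are zero. Then $O_\theta\overline TO_\theta^\top=\E'\,T(O_\theta H+\Gamma)$. Differentiate the $(i,a)$ entry at $\theta=0$, letting the derivative on the right fall on the Gaussian density. This gives
$$\overline T_{aa}-\overline T_{ii}=\E'\big[T_{ia}\langle\Gamma,KH\rangle\big]=-h_i\,\E'[T_{ia}S_{ai}].$$
Let $S^{(1)}$ and $S^{(2)}$ consist of the first $l$ and the last $d$ rows of $S$. Let $T^{(1)}$ be the leading $l\times l$ block of $T$. Summing over $a>l$ and using $TS=0$, we obtain
\begin{equation}\label{eq:rot}
d\,(\overline T_{rr}-\overline T_{ii})=h_i\,\E'\big[(T^{(1)}S^{(1)})_{ii}\big].
\end{equation}

It remains to show that this expectation is nonnegative. Take a singular value decomposition $S^{(1)}=UDV^\top$. The matrix $W=S^{(2)\top}S^{(2)}$ is independent of $S^{(1)}$, and its law is invariant under orthogonal conjugation. Averaging over $W$ therefore turns $T^{(1)}S^{(1)}$ into $UD'DV^\top$, where
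$$D'=\E_W\big[I-D(D^2+W)^{-1}D\big].$$
This matrix depends only on $D$ and is positive semidefinite. It commutes with all diagonal sign matrices, so it is diagonal.

The law of $S^{(1)}$ has density proportional to $\exp(\sum_jh_jS_{jj})$ with respect to the standard Gaussian law. Under the latter, $U$, $V$ and $D$ can be taken independent, with $U$ and $V$ Haar orthogonal. So the expectation in \eqref{eq:rot} is a positive multiple of
$$\E\Big[\sum_cD'_{cc}D_{cc}U_{ic}V_{ic}\cdot\exp\Big(\sum_{j,c}h_jD_{cc}U_{jc}V_{jc}\Big)\Big].$$
We now use the device behind Ginibre's correlation inequalities \cite{Gin}. Fix $D$ and expand the exponential; the series converges uniformly in $U,V$. Each term is a nonnegative multiple of $\E[p(U)p(V)]=(\E\,p(U))^2$ for some monomial $p$. Hence $\overline T_{ii}\leqslant\overline T_{rr}$, and the claim is proved.

Averaging over $H$ gives $\|\E T\|\leqslant\E\|\E'T\|=\E T_{rr}\leqslant\|\E T\|$. Furthermore, $\E T_{rr}^2$ is the Rayleigh quotient of $\Phi$ at $\diag(0,\dots,0,1)$. With Jensen's inequality we arrive at the next lemma.

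\begin{lemma}\label{lem:mean}
We have $\E T_{rr}=\nu$. The number $\rho_0:=\E T_{rr}^2$ satisfies
$$\nu^2\leqslant\E\|\E'T\|^2\leqslant\rho_0\leqslant\rho_* .$$
\end{lemma}

The last bound loses no constant factor, which is what will preserve the exact rate.

\medskip
\noindent{\bf The pseudoinverse.} We next bound a high moment of $\|S^\dagger\|$. The bound has to carry a factor $\mu$, because it will be summed over about $1/\mu$ steps. Assume $d\geqslant100$ and put $s=\lfloor d/4\rfloor\geqslant0.24\,d$.

The range of $T$ is $\Sigma^{-1/2}\Range(\Omega)^\perp$. Thus $T$ has the law of the orthogonal projector onto the range of $\widetilde S=\Sigma^{-1/2}\widetilde\Omega$, where $\widetilde\Omega$ is an $r\times d$ standard Gaussian matrix with rows $g_i^\top$. The function
$$\psi(a)=\E\log\det\Big(\sum_ia_ig_ig_i^\top\Big),\qquad a\in(0,\infty)^r,$$
is concave and symmetric. Hence $\partial_i\psi\geqslant\partial_r\psi$ whenever $a_i\leqslant a_r$. At $a_i=1/\lambda_i$ we have $a_i\partial_i\psi=\E T_{ii}$, and so $\E T_{ii}\geqslant\nu/\lambda_i$. Summing over $i$ gives
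\begin{equation}\label{eq:trinv}
\tr\Sigma^{-1}\leqslant d/\nu .
\end{equation}

Suppose that a matrix has last row $g^\top$, and that its other rows form a matrix $B$ of full column rank. By the Sherman--Morrison formula (compare the rank-one update arguments in \cite{DR}), the projector onto its range has last diagonal entry $w/(1+w)$, where $w=g^\top(B^\top B)^{-1}g$. Define $\xi$ by $T_{rr}=1/(1+\xi)$. We apply the formula to $S$ and to $\widetilde S$. In both, the last row is standard Gaussian and independent of the others.

For $S$ we have $w=\xi$ and $\|S^\dagger\|^2\leqslant\|(B^\top B)^{-1}\|$. So \eqref{eq:quad} gives
\begin{equation}\label{eq:xi1}
(2s/3)^s\,\E\|S^\dagger\|^{2s}\leqslant\E\xi^s .
\end{equation}
For $\widetilde S$ we have $w=1/\xi$ in law. The law of $B$ is invariant under right multiplication by orthogonal matrices. Thus $\xi$ has the law of $Q/\chi_d^2$, where $Q=1/[(B^\top B)^{-1}]_{11}$ is independent of $\chi^2_d$. This $Q$ is the squared distance of the first column of $B$ from the span of the other columns. Given those columns, it is a Gaussian quadratic form with matrix $0\preceq K\preceq\diag(\lambda_1^{-1},\dots,\lambda_{r-1}^{-1})$. From \eqref{eq:quad}, \eqref{eq:trinv} and the inverse moments of $\chi_d^2$ we get
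\begin{equation}\label{eq:xi2}
\E\xi^{j+1}\leqslant\frac{d/\nu+2j}{d-2j-2}\,\E\xi^j\leqslant\frac3\nu\,\E\xi^j\qquad(1\leqslant j<s).
\end{equation}
By the Cauchy--Schwarz inequality,
$$(\E\xi)^2\leqslant\E\frac{\xi}{1+\xi}\cdot\E[\xi(1+\xi)]\leqslant\mu\cdot\frac4\nu\,\E\xi .$$
Hence $\E\xi^s\leqslant\mu(4/\nu)^s$, which we insert in \eqref{eq:xi1}.

The same estimates separate $\rho_0$ from $\nu$. Jensen's inequality gives $\E\xi\geqslant1/\nu-1=\mu/\nu$. Applying it again under the law weighted by $\xi$, we find
$$\nu-\rho_0=\E\frac{\xi}{(1+\xi)^2}\geqslant\frac{\E\xi}{(1+\E\xi^2/\E\xi)^2}\geqslant\frac{\mu\nu}{16}.$$

\begin{lemma}\label{lem:pinv}
If $d\geqslant100$ and $s=\lfloor d/4\rfloor$, then
$$\E\|S^\dagger\|^{2s}\leqslant\mu\Big(\frac{25}{\nu d}\Big)^s,\qquad \rho_0\leqslant\nu\Big(1-\frac\mu{16}\Big).$$
\end{lemma}

\subsection{Convergence analysis using products of projections}

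\noindent{\bf One block of steps.} Keep $d\geqslant100$, and let $\tau=\lfloor1/\mu\rfloor$, so that $\frac12<\tau\mu\leqslant1$. Consider $N=T_\tau\cdots T_1$, where $T_j=T(S_j)$ and $S_j=H_j+\Gamma_j$. From now on $\E'$ averages over all the $\Gamma_j$. Define
$$\Lambda=\max_{j\leqslant\tau}\|S_j^\dagger\|,\quad
\alpha=\|\E'N\|^2,\quad \beta=(\E'\Lambda^{2s})^{1/s},\quad \Psi(X)=\E'[N^\top XN].$$
The last three depend only on $H_1,\dots,H_\tau$. Lemma \ref{lem:mean}, Lemma \ref{lem:pinv} and the bound $\E\Lambda^{2s}\leqslant\tau\,\E\|S^\dagger\|^{2s}$ give
\begin{equation}\label{eq:means}
\E\alpha\leqslant\rho_0^\tau,\qquad \E\beta\leqslant\frac{25}{\nu d},\qquad \E\Psi=\Phi^\tau .
\end{equation}

We now bound the gradient of $y^\top Nx$ with respect to $(\Gamma_1,\dots,\Gamma_\tau)$. Put $x_0=x$, $x_j=T_jx_{j-1}$, $y_{\tau+1}=y$ and $y_j=T_jy_{j+1}$. The differential of $T$ is $-T(\mathrm dS)S^\dagger$ plus its transpose. Since $S^\dagger T=0$,
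$$\nabla_{\Gamma_j}(y^\top Nx)=-y_j\big(S_j^\dagger(x_{j-1}-x_j)\big)^\top-x_j\big(S_j^\dagger(y_{j+1}-y_j)\big)^\top .$$
By Pythagoras' theorem, $\sum_j\|x_{j-1}-x_j\|^2=\|x\|^2-\|x_\tau\|^2\leqslant\|x\|^2$, and likewise for $y$. So, however large $\tau$ is,
\begin{equation}\label{eq:grad}
\|\nabla(y^\top Nx)\|\leqslant2\Lambda\|x\|\|y\| .
\end{equation}
For $X\succeq0$ it follows that $f=\|X^{1/2}Nx\|$ satisfies $\|\nabla f\|\leqslant2\Lambda\|X\|^{1/2}\|x\|$ almost everywhere. The entries of $N$ are bounded rational functions. Hence $y^\top Nx$ and $f$ are absolutely continuous on almost every line parallel to an axis, and these gradients are weak gradients. Thus \eqref{eq:AS} applies under $\E'$ for $p\leqslant2s$ whenever $\beta<\infty$.

Write $X=\sum_i\gamma_iu_iu_i^\top$ with orthonormal $u_i$. The Poincar\'e inequality and \eqref{eq:grad} give
$$x^\top\Psi(X)x=\|X^{1/2}(\E'N)x\|^2+\sum_i\gamma_i\Var{}'(u_i^\top Nx)\leqslant(\alpha\|X\|+4\beta\tr X)\|x\|^2 .$$
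This is the first assertion below. The second is the moment inequality in \eqref{eq:AS} for $f$ and $p=2q$.

\begin{lemma}\label{lem:block}
Almost surely, for all $X\succeq0$, all $x$ and all $1\leqslant q\leqslant s$,
\begin{align}
\|\Psi(X)\|&\leqslant\alpha\|X\|+4\beta\tr X,\label{eq:b1}\\
\E'\big[(x^\top N^\top XNx)^q\big]&\leqslant\Big(x^\top\big(\Psi(X)+8q\beta\|X\|I\big)x\Big)^q.\label{eq:b2}
\end{align}
\end{lemma}

\noindent{\bf The whole product.} Let $\rho$ be either $\rho_*$ or $\nu$, and fix $k\geqslant0$. We estimate $\U_{k+6}$ and $\varepsilon_{k+6}$ in terms of $\rho^k$. If $d<100$, then $\U_{k+6}\leqslant100\rho^k$ by \eqref{eq:second}. So we continue to assume $d\geqslant100$. Put
$$J=\lfloor(k+5)/\tau\rfloor\leqslant10(1+\mu k),\qquad R=\rho^\tau .$$
We have $\nu^2\leqslant\rho\leqslant\nu$, $\tau-1\leqslant\nu/\mu$ and $\log(1/\nu)\leqslant\mu/\nu$. Hence $\rho^{\tau-1}\geqslant\exp(-2)>1/8$, and
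\begin{equation}\label{eq:R}
R\geqslant\rho/8,\qquad R^J\leqslant8\rho^{k+5}.
\end{equation}
If $J=0$, this gives $\U_{k+6}\leqslant1\leqslant8\rho^k$. For $J\geqslant1$ define
$$\Theta=\sum_{i=0}^{J-1}\Big(\frac{\rho_0}\rho\Big)^{\tau i},\qquad L=\frac{100}{\rho^2},\qquad
\Delta=\frac{600L\Theta J}{\rho R^2},\qquad q=\Big\lfloor\frac d\Delta\Big\rfloor .$$
Then $0\leqslant q\leqslant s$.

Take independent blocks $N_1,\dots,N_J$, with associated $\alpha_j,\beta_j,\Psi_j$. Starting from $F_0=0$ and $c_0=1$, define positive semidefinite matrices by
$$X_j=F_j+c_jI,\qquad F_{j+1}=\Psi_{j+1}(X_j),\qquad c_{j+1}=8q\beta_{j+1}\|X_j\| .$$
The pair $(F_j,c_j)$ depends only on the matrices $H$ of the first $j$ blocks. In particular it is independent of $(\alpha_{j+1},\beta_{j+1},\Psi_{j+1})$. By \eqref{eq:means},
\begin{equation}\label{eq:EX}
\E X_j=\sum_{i=0}^j\E c_i\;\Phi^{\tau(j-i)}(I).
\end{equation}
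Put $\sigma_j=\sum_{i\leqslant j}R^{-i}\,\E c_i$. The terms with $i<j$ in \eqref{eq:EX} add up to $\E F_j$, so \eqref{eq:second} gives
$$\E\tr F_j\leqslant\frac d\rho\,R^j\sum_{i<j}R^{-i}\,\E c_i .$$
By \eqref{eq:b1} and $\Psi_{j+1}(I)\preceq I$, we have $\|F_{j+1}\|\leqslant\alpha_{j+1}\|F_j\|+4\beta_{j+1}\tr F_j+c_j$. On taking expectations the factor $d$ cancels:
\begin{equation}\label{eq:rec}
\E\|F_{j+1}\|\leqslant\rho_0^\tau\,\E\|F_j\|+LR^j\sigma_j .
\end{equation}

We prove by induction that, for $0\leqslant j\leqslant J$,
\begin{equation}\label{eq:ind}
\sigma_j\leqslant1+j/J,\qquad \E\|X_j\|\leqslant3L\Theta R^{j-1}.
\end{equation}
We have $\sigma_0=1$. Suppose that the first inequality holds up to $j$. Then \eqref{eq:rec} gives $\E\|F_j\|\leqslant2L\Theta R^{j-1}$, and $\E c_j\leqslant2R^j$. The second inequality for $j$ follows. If $j<J$, then
$$\sigma_{j+1}-\sigma_j=R^{-j-1}\,\E c_{j+1}\leqslant\frac{200q}{\rho d}\cdot\frac{3L\Theta}{R^2}=\frac{q\Delta}{dJ}\leqslant\frac1J ,$$
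which completes the induction.

Suppose that $q\geqslant1$. Integrate over the matrices $\Gamma$ of $N_1$, then over those of $N_2$, and so on. Using \eqref{eq:b2} each time, we get
$$\E'\|N_1N_2\cdots N_Jx\|^{2q}\leqslant(x^\top X_Jx)^q\qquad\text{for all }x.$$
Let $T_0$ be one more independent projector. Then $N_1\cdots N_JT_0$ has the law of $M_{J\tau+1}$. Apply Lemma \ref{lem:test} conditionally on $T_0$ and on all the matrices $H$, with $X=T_0X_JT_0$. By \eqref{eq:EX}, \eqref{eq:second} and \eqref{eq:ind},
$$\E\tr(T_0X_JT_0)=\sum_{i=0}^J\E c_i\,\tr\Phi^{\tau(J-i)+1}(I)\leqslant dR^J\sigma_J\leqslant2dR^J .$$
Since $d/q\leqslant2\Delta$, we conclude that
$$\U_{J\tau+1}\leqslant\frac{3d}qR^J+9L\Theta R^{J-1}\leqslant7\Delta R^J .$$
If $q=0$, then $d<\Delta$, and the bound $\U_{J\tau+1}\leqslant7\Delta R^J$ follows from \eqref{eq:second}. In either case \eqref{eq:EX} also gives $\varepsilon_{J\tau}\leqslant\E\|X_J\|\leqslant3L\Theta R^{J-1}$. As $J\tau+1\leqslant k+6$, it follows from \eqref{eq:R} that
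$$\U_{k+6}\leqslant C_1\Theta J\rho^k,\qquad \varepsilon_{k+6}\leqslant C_1\Theta\rho^k,$$
with an absolute constant $C_1$.

For $\rho=\rho_*$, Lemma \ref{lem:mean} gives $\Theta\leqslant J\leqslant10(1+\mu k)$. For $\rho=\nu$, Lemma \ref{lem:pinv} gives $(\rho_0/\rho)^\tau\leqslant\exp(-1/32)$, and so $\Theta\leqslant33$. Together with \eqref{eq:second}, this proves the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For each scheme in Table \ref{tab}, all $A$ and $G$ admissible for that scheme, every block size $1\leqslant l<\operatorname{rank}(A)$ and every $k\geqslant0$,
\begin{equation}\label{eq:main1}
\rho_*^{k+6}\ \leqslant\ \E\sup_{\widehat e^{\,0}\neq0}\frac{\|\widehat e^{\,k+6}\|^2}{\|\widehat e^{\,0}\|^2}=\U_{k+6}\ \leqslant\ C(1+\mu k)^2\rho_*^k .
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
\U_{k+6}\leqslant C(1+\mu k)(1-\mu)^k,\qquad \varepsilon_{k+6}\leqslant C(1+\mu k)\rho_*^k .
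\end{equation}
\end{theorem}

\noindent{\bf Remarks.} (i) If $l\leqslant r/2$, then $\rho_*\geqslant1/2$, and the six extra steps can be absorbed into $C$. This gives \eqref{eq:intro}. In general some shift is necessary: for $\Sigma=I$ and $l=r-1$ we have $\U_1=1$ and $\rho_*=1/r$.

(ii) The function $\mu\mapsto(1+\mu k)(1-\mu)^k$ is nonincreasing on $[0,1]$. So any nonnegative lower bound for $\mu$, such as those in \eqref{eq:known}, may replace $\mu$ in the first estimate of \eqref{eq:main2}. More generally, any estimate $\varepsilon_k=O(\rho^k)$ forces $\rho\geqslant\rho_*$. By \eqref{eq:main1}, that rate then holds uniformly in the initial error, with a dimension-free prefactor.

(iii) The proof gives $C=10^{11}$, and we have not tried to reduce this value. At the cruder rate $l/(r\kappa)$ a small constant is easy to obtain:
$$\U_k\leqslant9(1+t/\kappa)\exp(-t),\qquad t=kl/(r\kappa)>0.$$
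Indeed, \eqref{eq:crude} gives $\|Tx\|^2\leqslant\exp(-B/\kappa)$ for a unit vector $x$, where $B\sim\mathrm{Beta}(l/2,d/2)$. The product of $B$ and an independent $\chi^2_r$ is a $\chi^2_l$. So Jensen's inequality gives $\E\|Tx\|^{2q}\leqslant(1+2q/(r\kappa))^{-l/2}$. By Lemma \ref{lem:test} and $\log(1+u)\geqslant u-u^2/2$,
$$\U_k\leqslant3\Big(1+\frac r{2q}\Big)\exp\Big(-t+\frac{tq}{r\kappa}\Big).$$
Take $q=\lfloor r\kappa/t\rfloor$. If this is zero, then $r<t/\kappa$, and $\U_k\leqslant r(1-\mu)^k$ suffices.

\medskip
We record two consequences. Put $\gamma=\log(1/\rho_*)\geqslant\mu$. Suppose that $\gamma k=a+2\log(1+a)+v$ with $a,v\geqslant0$. Then $1+\mu k\leqslant(1+a)(3+v)$, and \eqref{eq:main1} gives $\U_{k+6}\leqslant C(3+v)^2\exp(-a-v)$. This is at most $\exp(-a)$ once $v$ exceeds an absolute constant. With \eqref{eq:second} we obtain the number of steps, including its leading constant.

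\begin{corollary}
Let $0<\delta<1$ and $a=\log(1/\delta)$. The least $k$ with $\varepsilon_k\leqslant\delta$ and the least $k$ with $\U_k\leqslant\delta$ both satisfy
$$\frac a{\log(1/\rho_*)}\leqslant k\leqslant\frac{a+2\log(1+a)+C'}{\log(1/\rho_*)}+7,$$
where $C'$ is an absolute constant.
\end{corollary}

Next let $0<\eta<1$ and $\eta K\geqslant12$. By Markov's inequality and \eqref{eq:main1}, the event $\|M_K\|^2>\rho_*^{(1-\eta)K}$ has probability at most
$$C(1+\mu K)^2\exp(-\eta\mu K/2)\leqslant64C\eta^{-2}\exp(-\eta\mu K/4).$$

\begin{corollary}
Let $0<\eta,\delta<1$. Draw $K\geqslant C''(\eta\mu)^{-1}\log(2/(\eta\delta))$ sketches once, where $C''$ is an absolute constant, and use them cyclically. With probability at least $1-\delta$,
$$\|\widehat e^{\,jK}\|^2\leqslant\rho_*^{(1-\eta)jK}\|\widehat e^{\,0}\|^2$$
holds simultaneously for all $j\geqslant0$, all consistent $b$ and all $x^0$.
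\end{corollary}

\section{Examples}

\subsection{Discrete sampling}

Take $A=I_n$ and the randomized Kaczmarz method with uniformly sampled rows. Each step sets one coordinate of the error to zero. Here $\rho_*=1-\mu=1-1/n$, exactly as for the Gaussian scheme with $l=1$. But $\|M_k\|=1$ until every row has been drawn, which takes about $n\log n$ steps. So $\U_k\to1$ when $n\to\infty$ and $k/n\to t$, for every fixed $t$. Thus \eqref{eq:main1} fails for this method, and it cannot be deduced from the values of $\mu$ and $\rho_*$ alone.

\subsection{Optimality of the prefactors}

Take $l=1$ and $\Sigma=\diag(1,\dots,1,\theta)\in\R^{n\times n}$, with $\theta\in\{\frac12,1\}$. Let $z$ be the last coordinate vector. We let $n\to\infty$ with $k/n\to t>0$. For random quantities, $O(\cdot)$ refers to each fixed $L^p$ norm. All estimates are uniform in $j\leqslant k$.

Here $T=I-vv^\top$, with $v=w/\|w\|$ and $w\sim N(0,\Sigma)$. We have $n/\|w\|^2=1+O(n^{-1/2})$. Hence $v^\top x=O(n^{-1/2})$ for any $x$ independent of $v$ with $\|x\|\leqslant1$. By Lemma \ref{lem:mean}, $\mu=\E v_n^2=\theta/n+O(n^{-3/2})$.

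By symmetry, $\Phi^j(I)=a_jI+(\varphi_j-a_j)zz^\top$ with $a_j,\varphi_j\in[0,1]$. Computing the last diagonal entry and the trace of $\Phi^{j+1}(I)$, we find
$$\varphi_{j+1}=\varphi_j-\frac\theta n(2\varphi_j-a_j)+O(n^{-3/2}),\qquad a_{j+1}=\Big(1-\frac1n\Big)a_j+O(n^{-2}).$$
With $u=j/n$, it follows that
$$a_j=\exp(-u)+o(1),\qquad\varphi_j=\varphi(u)+o(1),\qquad\varphi(u):=(1+(1-\theta)u)\exp(-u).$$
In particular $\varepsilon_k\to\varphi(t)$. Also $1-1/n\leqslant\rho_*\leqslant\varepsilon_j^{1/j}$, and $\varphi(u)^{1/u}\to\exp(-1)$ as $u\to\infty$. Since $t$ was arbitrary, this shows that $\rho_*^n\to\exp(-1)$.

To bound $\U_k$ from below, we use the martingale
$$W_j=M_j^\top\Phi^{k-j}(I)M_jz,\qquad W_0=\varphi_kz,\qquad W_k=M_k^\top M_kz .$$
Put $X=\Phi^{k-j}(I)$, $x=M_{j-1}z$ and $T_j=I-vv^\top$. Then
$$T_jXT_jx=Xx-(v^\top Xx)v+(\varphi_{k-j}-a_{k-j})(v^\top x)\,v_n(v_nv-z).$$
The last term is $O(1/n)$, and so is $\|\E vv^\top\|$. Therefore
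\begin{equation}\label{eq:incr}
W_j-W_{j-1}=-(v^\top Xx)\,M_{j-1}^\top v+O(1/n).
\end{equation}
It follows that $z^\top W_j$ has increments $O(1/n)$. So $\|M_kz\|^2=z^\top W_k$ has variance $O(1/n)$, and the same holds with $j$ in place of $k$. Likewise $(1-\mu)^{-j}z^\top M_jz$ is a martingale with increments $O(1/n)$. Put
$$\zeta_j=(z^\top M_jz)^2\quad\text{if }\theta=\tfrac12,\qquad \zeta_j=\|M_jz\|^2\quad\text{if }\theta=1 .$$
In both cases $\E|\zeta_j-\exp(-u)|\to0$ and $\|\Sigma^{1/2}Xx\|^2\geqslant\theta\varphi_{k-j}^2\zeta_{j-1}$. For $\theta=1$ we used here that $X$ is a multiple of $I$.

For $K\succeq0$, the Gaussian fourth moments give
$$\E[(w^\top y)^2\,w^\top Kw]=y^\top\Sigma y\,\tr(K\Sigma)+2y^\top\Sigma K\Sigma y\geqslant y^\top\Sigma y\,\tr(K\Sigma).$$
The variable $\|\Sigma^{1/2}M_{j-1}\|_F^2/n$ lies in $[0,1]$ and has mean $\exp(-u)+o(1)$. Squaring \eqref{eq:incr} and replacing $v$ by $w/\sqrt n$, we obtain
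\begin{align*}
\E\|W_j-W_{j-1}\|^2&\geqslant n^{-2}\,\E\big[\|\Sigma^{1/2}Xx\|^2\,\|\Sigma^{1/2}M_{j-1}\|_F^2\big]-O(n^{-3/2})\\
&\geqslant\frac\theta n\,\varphi(t-u)^2\exp(-2u)-o(1/n).
\end{align*}
The increments are orthogonal, so these bounds can be summed. On the other hand, $\|W_k\|^2\leqslant\|M_k\|^2\|M_kz\|^2$ and $\|M_k\|\leqslant1$. Hence $\E\|W_k\|^2\leqslant\varphi(t)\,\U_k+o(1)$. Altogether,
$$\varphi(t)\liminf\U_k\geqslant\varphi(t)^2+\theta\int_0^t\varphi(t-u)^2\exp(-2u)\,du .$$
For $\theta=1$ the right side equals $(1+t)\exp(-2t)$. For $\theta=\frac12$ it is at least $\frac13(1+t/2)^3\exp(-2t)$. Since $\mu k\to\theta t$, we have proved the following.

\begin{theorem}
Let $l=1$ and $\Sigma=\diag(1,\dots,1,\theta)\in\R^{n\times n}$. Let $n\to\infty$ with $k/n\to t$, where $t>0$ is arbitrary. If $\theta=\frac12$, then
$$\liminf\frac{\U_k}{(1+\mu k)^2\rho_*^k}\geqslant\frac13,\qquad\lim\frac{\varepsilon_k}{(1+\mu k)\rho_*^k}=1 .$$
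If $\theta=1$, then $\liminf\U_k/\big((1+\mu k)(1-\mu)^k\big)\geqslant1$. Hence each of the three prefactors in Theorem \ref{thm:main}, as a function of $\mu k$, is optimal up to an absolute constant.
\end{theorem}

\section{Conclusion}

For all eight Gaussian schemes of \cite{XZ}, the supremum over initial errors can be moved inside the expectation while the rate is lowered to its exact value. The price is the factor $C(1+\mu k)^2$, which is free of the dimension and optimal in order. No assumption on the rank, the spectrum or the block size is needed.

The constant obtained at the exact rate is far too large for numerical use, and we do not know whether one extra step would do in place of six. The proof also relies on the isotropic Gaussian part of the sketch. It leaves open whether dense sign matrices or sparse sketches obey the same bound.

\end{document}
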